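# Bandit Submodular Maximization over Matroids: The Exact Value of Responsive Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that the responsive bandit model of Zhang et al. (2019), in which an infeasible set may be played for zero reward, is strictly stronger than the vanilla bandit model, even under a cardinality constraint. Let $c_t$ be the curvature of the monotone submodular reward $f_t$, and consider the benchmark $\max_O\sum_t(1-\kappa c_t)f_t(O)$. On $d$ elements, the smallest $\kappa$ that admits regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is exactly $1/(e-1)$ in the vanilla model and exactly $1/e$ in the responsive model. Both constants are attained on every matroid with regret $O(T^{2/3})$. A player limited to sets of $\tau$ times the rank needs $\kappa\ge 1/(e-e^{1-\tau})$, so no bounded violation of the constraint recovers the whole advantage. The lower bounds hold for i.i.d. rewards, exact observations and unlimited computation.

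## 1 Introduction

Submodular functions describe rewards with diminishing returns, such as the utility of a bundle of goods or the reach of a set of advertisements. A function $f:2^\Omega\to\mathbb R_{\ge0}$ on $\Omega=\{1,\dots,d\}$ is *monotone submodular* if every marginal value $f(j|S)\triangleq f(S+j)-f(S)$ is nonnegative and does not increase as $S$ grows.

We consider a player who chooses a set $X_t$ in each of $T$ rounds and observes only the number $f_t(X_t)$. The feasible sets form a known matroid $\mathcal I$ of rank $k$. Following Zhang et al. (2019), we distinguish two problems:

- **BSM**, vanilla Bandit Submodular Maximization, where every $X_t$ must belong to $\mathcal I$;
- **RBSM**, Responsive Bandit Submodular Maximization, where $X_t$ is arbitrary and $f_t(X_t)$ is always observed, but the reward is zero if $X_t\notin\mathcal I$.

Zhang et al. introduced RBSM after proving that feasible rounding cannot in general give an unbiased estimate of the multilinear extension. They obtained $(1-1/e)$-regret $O(T^{8/9})$ for it. Their obstruction has since been bypassed: Wan and Zhang (2026) attain $(1-1/e)$-regret $\tilde O(T^{2/3})$ for BSM on every matroid. Since $1-1/e$ is the worst-case limit in both models, one might conclude that responsiveness does not affect what a player can earn under a matroid constraint.

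We show that it does, once the benchmark accounts for rounds that are easier than the worst case. The standard measure of difficulty is the *curvature* $c(f)$, the smallest $c\in[0,1]$ such that $f(j|\Omega-j)\ge(1-c)f(j|\varnothing)$ for all $j$. Modular (additive) functions have curvature zero, and the optimal offline ratio is $1-c/e$ (Sviridenko et al., 2017). Online, different customers have different curvatures $c_t=c(f_t)$, which the player is not told. For $\kappa\in[0,1]$ we therefore define

$$
\mathcal R_T^\kappa\triangleq\max_{O\in\mathcal I}\sum_{t=1}^T(1-\kappa c_t)f_t(O)-\sum_{t=1}^Tf_t(X_t)\mathbb 1\{X_t\in\mathcal I\}.
$$

Note that $\mathcal R_T^{1/e}$ is at least the usual $(1-1/e)$-regret. We call $\kappa$ *attainable* if, for some constants $C,\beta>0$, an algorithm guarantees $\mathbb E[\mathcal R_T^\kappa]\le Cd^CT^{1-\beta}$ on all instances. The polynomial dependence on $d$ excludes the trivial strategy of treating every base as an arm.

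Our main result is that **the least attainable $\kappa$ is $1/(e-1)$ for BSM and $1/e$ for RBSM.** More precisely, we find the best ratio in each model as a function of the average curvature $\bar c=\sum_tc_tf_t(O)/\sum_tf_t(O)$. For example, suppose that a $1/e$ share of the optimal reward comes from modular rounds. A responsive player can secure a fraction $1-1/e+1/e^2\approx0.767$ of the optimum, while a vanilla player cannot guarantee more than $1-1/e\approx0.632$.

Table 1 compares these results with earlier ones. Appendix A discusses further related work.

**Table 1.** Guarantees for general matroids. The regret column hides factors polynomial in $d$.

| Setting | Source | Ratio attained | Regret | Upper limit on the ratio |
|---|---|---|---|---|
| RBSM | Zhang et al. (2019) | $1-1/e$ | $O(T^{8/9})$ | – |
| BSM | Wan and Zhang (2026); Quinn and Aggarwal (2026) | $1-1/e$ | $\tilde O(T^{2/3})$ | – |
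| BSM | **this work** | $1-\min\{\frac1e,\frac{\bar c}{e-1}\}$ | $O(T^{2/3})$ | matching |
| RBSM | **this work** | $1-\frac{\bar c}{e}$ | $O(T^{2/3})$ | matching |
| RBSM, sets of size about $\tau k$ | **this work** | $1-(1+\frac1\tau)\frac{\bar c}{e}$ | $O(T^{2/3})$ | $1-\min\{\frac1e,\frac{\bar c}{e-e^{1-\tau}}\}$ |

## 2 Preliminaries

**Modular Part.** Write $f(X|S)=f(X\cup S)-f(S)$. For monotone submodular $f$, this quantity is nonincreasing in $S$ and at most $\sum_{j\in X}f(j|S)$. If $f(\varnothing)=0$, we set

$$
\ell_f(S)=\sum_{j\in S}f(j|\Omega-j),\qquad g_f=f-\ell_f,
$$

as in Sviridenko et al. (2017). Both functions are monotone submodular and lie between $0$ and $f$. Since $\ell_f(S)\ge(1-c(f))\sum_{j\in S}f(\{j\})\ge(1-c(f))f(S)$, we have

$$
g_f(S)\le c(f)f(S).\tag{1}
$$

**Multilinear Extension.** For $y\in[0,1]^d$, the set $\mathrm{RandRound}(y)$ contains each $j$ independently with probability $y_j$. The multilinear extension $F(y)=\mathbb E f(\mathrm{RandRound}(y))$ satisfies $\partial_jF(y)=\mathbb E f(j|\mathrm{RandRound}(y)-j)$ and is concave along nonnegative directions (Calinescu et al., 2011). A function $\psi$ on a box is *DR-submodular* if $\psi(z+p+q)-\psi(z+q)\le\psi(z+p)-\psi(z)$ whenever $p,q\ge0$ and the four points lie in the box.

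**Matroid Notations.** We assume that $d\ge2$ and that $\mathcal I$ has no loops. The base polytope is denoted by $\mathcal K$. By monotonicity, it suffices to compare with bases $O$. We use two known facts.

1. For any bases $B,\tilde B$ there is a bijection $\pi:\tilde B\to B$ such that $B-\pi(j)+j$ is a base for all $j\in\tilde B$ (Brualdi, 1969).
2. For $x\in\mathcal K$ one can sample a base $\mathrm{LosslessRound}(x)$, without access to $f$, such that $\mathbb Ef(\mathrm{LosslessRound}(x))\ge F(x)$ for every submodular $f$ (Chekuri et al., 2010).

## 3 Vanilla Bandit Submodular Maximization

In this section, we show that a vanilla player can collect the whole modular part of the optimum, without knowing it, together with a fraction $\frac{e-2}{e-1}$ of the rest. We first describe a learning loop shared by both of our algorithms.

### 3.1 One-Point Marginal Estimator

A *scheme* assigns two random objects to each $x\in\mathcal K$ with positive coordinates. The *action* is a base $B$. The *probe* is a pair $(J,R)$ with $R\subseteq\Omega-J$ and $\Pr[J=j]=x_j/k$. Neither depends on the reward function. The *field* of $f$ is the vector $v_f(x)$ with coordinates

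$$
v_f(x)_j=\mathbb E[f(j|R)\mid J=j].
$$

The field is linear in $f$. Because $J\notin R$, the field of a modular function is exactly its vector of weights.

Algorithm 1 plays the action to earn reward and plays the probe to estimate the field. Its estimator and update follow Wan and Zhang (2026). Here $\mathrm{KL}(u\|x)=\sum_j(u_j\ln(u_j/x_j)-u_j+x_j)$.

> **Algorithm 1: Biphasic mirror descent**
>
> **Input:** a scheme, exploration rate $\gamma$, step size $\rho$.
>
> Let $x_1$ be the average of $d$ bases, the $j$-th of which contains $j$. For $t=1,\dots,T$:
>
> 1. *Exploitation.* With probability $1-\gamma$, play the action at $x_t$ and set $\xi_t=0$.
> 2. *Exploration.* Otherwise draw a probe $(J,R)$ at $x_t$ and toss a fair coin. On heads, play $R$ and set $Y=f_t(R)$. On tails, play $R+J$ and set $Y=1-f_t(R+J)$. Set $\xi_t=\frac{2kY}{\gamma x_{t,J}}\mathbf e_J$.
> 3. Set $x_{t+1}=\arg\min_{x\in\mathcal K}\{\rho\langle\xi_t,x\rangle+\mathrm{KL}(x\|x_t)\}$.

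**Assumption 1.** The functions $f_t:2^\Omega\to[0,1]$ are monotone submodular, satisfy $f_t(\varnothing)=0$, and are chosen before the game starts.

Throughout, we use

$$
\gamma=\Big(\frac{dk^2\ln d}{T}\Big)^{1/3},\qquad\rho=\sqrt{\frac{\gamma\ln d}{2dT}},\qquad\Delta_T=4(dk^2\ln d)^{1/3}T^{2/3}.
$$

We may assume $\gamma\le1$, since otherwise $\Delta_T>T$ and Theorems 1 and 3 are trivial.

**Lemma 1** (Proof in Appendix B). *Suppose that Assumption 1 holds, and that a base $O$, a number $\theta\in(0,1]$ and numbers $b_t$ satisfy*

$$
b_t-\mathbb Ef_t(B)\le\theta\langle v_{f_t}(x),\mathbf 1_O-x\rangle\tag{2}
$$

*for all $t$ and all positive $x\in\mathcal K$, where $B$ is the action at $x$. Then the expected reward of Algorithm 1 is at least $\sum_tb_t-\Delta_T$.*

### 3.2 Feasible Biphasic Algorithm

To keep every probe feasible, we use the balanced exchanges of Wan and Zhang (2026). One *exchange step* from a base $B$ draws a base $\tilde B$ with $\mathbb E\mathbf 1_{\tilde B}=x$ and then a uniform element $J\in\tilde B$. It moves to $B-I+J$, where $I=\pi(J)$ is given by Brualdi's bijection. Conditionally on $B$, the element $I$ is uniform on $B$ and $J$ has law $x/k$.

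Let $N=2k^2T$, and let $S(s)$ denote a random subset of $S$ that keeps each element independently with probability $s$. The **exchange scheme** is as follows.

- *Action.* Start from a fixed base and make $n$ exchange steps, where $n$ is uniform on $\{0,\dots,N-1\}$. The result is $B$.
- *Probe.* Draw $B$ in the same way, and let $(I,J)$ come from one further step. Draw $s\in[0,1]$ with density $e^s/(e-1)$ and set $R=(B-I)(s)$.

Both $R$ and $R+J$ are subsets of the base $B-I+J$, so they are feasible.

Exponential weights of this kind are familiar from non-oblivious local search (Filmus and Ward, 2014; Zhang et al., 2022). The usual analysis proves (2) with $\theta=1-1/e$, which gives up a $1/e$ fraction of the modular part. Taking $\theta=1$ keeps that part, but charges $e/(e-1)$ times the player's value on the remainder. Our observation is that the concavity of $s\mapsto\mathbb Eg_f(O\cup B(s))$ repays exactly this excess.

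**Theorem 1** (Proof in Appendix C). *Under Assumption 1, Algorithm 1 with the exchange scheme plays only sets in $\mathcal I$. For every base $O$, its expected reward is at least*

$$
\max\Big\{\Big(1-\frac1e\Big)\sum_tf_t(O),\ \sum_t\Big(f_t(O)-\frac{g_{f_t}(O)}{e-1}\Big)\Big\}-\Delta_T-1.
$$

*In particular, $\mathbb E[\mathcal R_T^{1/(e-1)}]\le\Delta_T+1$.*

## 4 Responsive Bandit Submodular Maximization

We now prove that the ratio in Theorem 1 cannot be improved without infeasible plays, and then improve it with them.

### 4.1 An Impossibility Result

Consider the constraint $|X|\le k$ and a player who uses sets of size at most $\tau k$. We hide a set $A$ of $k$ elements and describe a set $S$ by $a=|S\cap A|/k$ and $b=|S\setminus A|/k$. The construction has two steps.

The first step uses a smoothed version of

$$
h(a,b)=1-(1-a)e^{-\min\{b,\tau\}}.
$$

On the sets that the player can reach, this is the classical hard instance for the ratio $1-1/e$ (Nemhauser and Wolsey, 1978; Vondrák, 2013). Freezing the exponential beyond $\tau$ gives $\partial_ah\ge e^{-\tau}$ everywhere. Hence $h=g+\ell$ with $g$ monotone and $\ell=e^{-\tau}a$, but the player cannot see this modular part.

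The function $h$ still has curvature one. To lower the average curvature, we would like to present $\ell$ in some rounds and $g$ in the others. This fails, because exact values of $\ell$ reveal $A$.

The second step repairs the mixture. If $W$ is uniform on a long interval $[1,M]$, then away from its endpoints the density of $u/W$ is *linear* in $u$. Randomly scaled copies of $g$ and $\ell$ therefore look almost like a randomly scaled copy of $g+\ell$. An approximate match is not enough over exponentially many rounds, so we deform the copies of $g$ until the match is exact. The next lemma shows that this can be done without losing submodularity.

**Lemma 2** (Masking; proof in Appendix D). *Let $\mathcal D=\prod_i[0,D_i]$ be a box, and let $\ell$ be linear with positive coefficients. Let $g$ be continuous on $\mathcal D$ with $g(0)=0$. Suppose that on $\mathcal D\setminus\{0\}$ the function $g$ is positive and $C^2$, that $\nabla g\ge0$, and that for some $\delta>0$*

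$$
\partial_i\partial_jg\le-\delta\,\ell\,\|\nabla\ln(g/\ell)\|_\infty^2\qquad\text{for all }i,j.\tag{3}
$$

*Put $h=g+\ell$. Given $\Lambda>1$ and $\eta\in(0,1)$, let $M=(\Lambda e^{4/\delta})^{1/\eta}$. Then there is a random function $f$ on $\mathcal D$ with the following properties.*

1. *Every realization is monotone and DR-submodular, and $0\le f\le h$.*
2. *For each $z\ne0$ with $h(z)\le\Lambda\ell(z)$, the ratio $h(z)/f(z)$ is uniform on $[1,M]$. In particular, $\mathbb Ef(z)=\frac{\ln M}{M-1}h(z)$.*
3. *On an event $\mathcal E$, the function $f$ is a multiple of $\ell$, and $\mathbb E[f(z)\mathbb 1_{\mathcal E}]\ge(1-\eta)\frac{\ln M}{M-1}\ell(z)$.*

Thus one evaluation of $f$ can be simulated from one evaluation of $h$, although nearly all of $\ell$ is delivered in purely modular rounds. To state the resulting bound, define

$$
\kappa_\tau=\frac1{e-e^{1-\tau}},\qquad\text{so that }\kappa_1=\frac1{e-1}\text{ and }\kappa_\infty=\frac1e.
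$$

**Theorem 2** (Proof in Appendix E). *Fix $\tau\in[1,\infty]$, $c\in(0,1]$ and $\epsilon>0$. There are integers $C,D$ such that the following holds for all $k\ge C$, $d=Dk$ and $T\le e^{k/C}$, under the constraint $|X|\le k$. For every randomized RBSM algorithm that never plays more than $\tau k$ elements, there are a base $A$ and a random function $f$ as in Assumption 1 such that, with $\nu=\mathbb Ef(A)$:*

1. *$\nu\ge(\ln k)^{-C}$ and $\mathbb E[f(A)\mathbb 1\{f\text{ is not modular}\}]\le c\nu$;*
2. *against independent copies $f_1,\dots,f_T$ of $f$, the expected reward is at most*
$$
\big(1-\min\{1/e,\ \kappa_\tau c\}+\epsilon\big)\nu T.
$$

Every BSM algorithm is covered by $\tau=1$. Taking $c=1-1/e$ shows that a vanilla player cannot even match $\sum_tf_t(O)/(1+c_t)$, the benchmark suggested by the greedy ratio of Conforti and Cornuéjols (1984). That benchmark has expectation at least $(1-c/2)\nu T\approx0.684\,\nu T$.

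### 4.2 Responsive Bandit Algorithm

A responsive player can measure the modular weight $f(j|\Omega-j)$ directly, by playing $\Omega$ or $\Omega-j$. A questionnaire that lists the whole inventory may be impractical, so we give a scheme whose probe size is controlled by a parameter $\tau\in[1,\infty]$.

Given $x$, call $j$ *heavy* if $\tau x_j\ge1$ and *light* otherwise. Let $V$ be the set of heavy elements, let $x^L$ be $x$ with its heavy coordinates set to zero, and let $L_s=\mathrm{RandRound}(sx^L)$ for $0\le s\le\tau$. When $\tau=\infty$, we have $V=\Omega$ and $L_s=\varnothing$.

The **$\tau$-responsive scheme** has action $\mathrm{LosslessRound}(x)$. Its probe draws $J$ with law $x/k$ and then chooses $R$ as follows.

- With probability $1-1/e$, draw $s\in[0,1]$ with density $e^s/(e-1)$ and set $R=\mathrm{RandRound}(sx)-J$.
- With probability $1/e$, set $R=(V\cup L_\tau)-J$ if $J$ is heavy. If $J$ is light, set $R=L_s-J$ with $s$ uniform on $[0,\tau]$.

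The second branch may overestimate the modular weights. We leave the heavy elements out when probing a light one. As a result, the error on the heavy elements is paid for by the estimates of the light elements of the optimum.

**Theorem 3** (Proof in Appendix F). *Under Assumption 1, for every base $O$, Algorithm 1 with the $\tau$-responsive scheme has expected reward at least*

$$
\sum_t\Big(f_t(O)-\frac{1+1/\tau}{e}\,g_{f_t}(O)\Big)-\Delta_T.
$$

*In particular, $\mathbb E[\mathcal R_T^{(1+1/\tau)/e}]\le\Delta_T$.*

For finite $\tau$, each exploratory set differs in at most one element from $\mathrm{RandRound}(y)$ for some $y\le\tau x$. For fixed $\tau'>\tau$, its size therefore exceeds $\tau'k$ with probability $e^{-\Omega(k)}$. Already $\tau=2$ gives $\kappa\approx0.552$, below the vanilla threshold $0.582$.

**Corollary 1** (Proof in Appendix G). *A number $\kappa\in[0,1]$ is attainable for BSM if and only if $\kappa\ge1/(e-1)$, and for RBSM if and only if $\kappa\ge1/e$. With sets of size at most $\tau k$, no $\kappa<\kappa_\tau$ is attainable.*

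## 5 Conclusion

We determined the optimal ratios for BSM and RBSM as functions of the average curvature, and found that they differ for every $\bar c\in(0,1)$. The main tool was a masking lemma that hides modular rounds from exact bandit feedback.

Two questions remain open. For $1<\tau<\infty$, our lower bound $\frac1e(1+\frac1{e^\tau-1})$ and our upper bound $\frac1e(1+\frac1\tau)$ on $\kappa$ do not meet. We also make no claim that the rate $\Delta_T$ is optimal.

## Appendix A: Further Related Work

BSM was studied under a cardinality constraint by Streeter and Golovin (2008), and Nikolaou and Terzi (2026) obtained a $\sqrt T$ rate in that case. Wan et al. (2023) treated partition matroids. General matroids were treated by Wan and Zhang (2026) and, with noisy observations, by Quinn and Aggarwal (2026). For general monotone submodular rewards, all of these works use the benchmark $1-1/e$. Condition (2) is a linearization in the sense of Pedramfar and Aggarwal (2024) and Quinn and Aggarwal (2026).

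The rounding obstruction of Zhang et al. (2019) and Example 4.4 of Quinn and Aggarwal (2026) show that particular quantities cannot be estimated from feasible plays. Theorem 2 limits the reward of every algorithm. Infeasible queries are also known to help in one-way communication (Feldman et al., 2020).

Sviridenko et al. (2017) proved the offline guarantee $\ell_f(O)+(1-1/e)g_f(O)$, up to a small error, and the optimality of $1-c/e$. Feldman (2021) simplified their algorithm, and Harvey et al. (2020) gave a full-information online version. The cases $\tau=\infty$ of Theorems 2 and 3 are bandit counterparts of these results. Our main contributions are the vanilla threshold, Lemma 2, and the bounds for finite $\tau$. Division by a uniform variable, the starting point of Lemma 2, is also the device behind priority sampling (Duffield et al., 2007).

## Appendix B: Proof of Lemma 1

Let $x'_j=x_{t,j}e^{-\rho\xi_{t,j}}$. Then $x_{t+1}$ is the KL projection of $x'$ onto $\mathcal K$. It is positive, because $\mathcal K$ contains a positive point and $u\ln u$ has slope $-\infty$ at zero. The Pythagorean inequality for KL projections and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$ give

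$$
\mathrm{KL}(\mathbf 1_O\|x_{t+1})\le\mathrm{KL}(\mathbf 1_O\|x')\le\mathrm{KL}(\mathbf 1_O\|x_t)+\rho\langle\xi_t,\mathbf 1_O-x_t\rangle+\frac{\rho^2}2\sum_jx_{t,j}\xi_{t,j}^2.
$$

Conditionally on the past, $\mathbb E\xi_t=\mathbf 1-v_{f_t}(x_t)$ and $\mathbb E\sum_jx_{t,j}\xi_{t,j}^2\le4kd/\gamma$. Moreover, $\langle\mathbf 1,\mathbf 1_O-x_t\rangle=0$ and $\mathrm{KL}(\mathbf 1_O\|x_1)\le k\ln d$. Summing over $t$ yields

$$
\mathbb E\sum_t\langle v_{f_t}(x_t),\mathbf 1_O-x_t\rangle\le\frac{k\ln d}\rho+\frac{2\rho kdT}\gamma=2\sqrt2\,\gamma T.
$$

The conditional expected reward in round $t$ is at least $\mathbb Ef_t(B)-\gamma$. By (2), the total is at least $\sum_tb_t-(1+2\sqrt2)\gamma T\ge\sum_tb_t-\Delta_T$. ∎

## Appendix C: Proof of Theorem 1

Fix $x$, a base $O$, and a monotone submodular $\psi:2^\Omega\to[0,1]$ with $\psi(\varnothing)=0$. For $s\in(0,1]$ define

$$
\phi(s)=\mathbb E\psi(B(s)),\qquad G(s)=\mathbb E\psi(O\cup B(s)),\qquad v_j(s)=\mathbb E[\psi(j|(B-I)(s))\mid J=j].
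$$

Then $v_\psi(x)=\frac1{e-1}\int_0^1e^sv(s)\,ds$.

We first bound $\langle v(s),x\rangle$. Let $\Psi(S)=\mathbb E\psi(S(s))$, which lies in $[0,sk]$ for every base $S$. Since the number of exchange steps is uniform on $\{0,\dots,N-1\}$, telescoping gives

$$
\mathbb E[\Psi(B-I+J)-\Psi(B)]\le sk/N.
$$

The left side equals $s\,\mathbb E[\psi(J|(B-I)(s))-\psi(I|(B-I)(s))]$. Because $I$ is uniform on $B$, we have $k\,\mathbb E\psi(I|(B-I)(s))=\phi'(s)$. Therefore

$$
\langle v(s),x\rangle=k\,\mathbb E\psi(J|(B-I)(s))\le\phi'(s)+k^2/N.\tag{4}
$$

Next, $J$ is independent of $B$, and $(B-I)(s)$ can be coupled inside $B(s)$. Hence $v_j(s)\ge\mathbb E\psi(j|B(s))$, and so $\langle v(s),\mathbf 1_O\rangle\ge G(s)-\phi(s)$. Using $\int_0^1e^s(\phi+\phi')\,ds=e\phi(1)$, we obtain

$$
\langle v_\psi(x),\mathbf 1_O-x\rangle\ge\frac1{e-1}\Big(\int_0^1e^sG(s)\,ds-e\phi(1)\Big)-\frac{k^2}N.\tag{5}
$$

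Monotonicity gives $G(s)\ge\psi(O)$. Substituting this into (5) and multiplying by $1-1/e$, we get

$$
(1-1/e)\psi(O)-\mathbb E\psi(B)-k^2/N\le(1-1/e)\langle v_\psi(x),\mathbf 1_O-x\rangle.\tag{6}
$$

Alternatively, $G$ is concave and $G(1)\ge\phi(1)$, so $G(s)\ge(1-s)\psi(O)+s\phi(1)$. Since $\int_0^1(1-s)e^s\,ds=e-2$ and $\int_0^1se^s\,ds=1$, inequality (5) gives

$$
\tfrac{e-2}{e-1}\psi(O)-\mathbb E\psi(B)-k^2/N\le\langle v_\psi(x),\mathbf 1_O-x\rangle.\tag{7}
$$

Finally, if $\psi$ is modular, then $\langle v(s),\mathbf 1_O\rangle=\psi(O)$ and $\phi'(s)=\mathbb E\psi(B)$. In that case (4) gives

$$
\psi(O)-\mathbb E\psi(B)-k^2/N\le\langle v_\psi(x),\mathbf 1_O-x\rangle.\tag{8}
$$

Recall that $2k^2/N=1/T$. The first guarantee follows from (6) for $f_t$ and Lemma 1 with $\theta=1-1/e$. For the second, add (7) for $g_{f_t}$ to (8) for $\ell_{f_t}$ and apply Lemma 1 with $\theta=1$. The regret bound then follows from (1). ∎

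**Remark.** The separation depends on the curvatures being unknown. Suppose that $c_t$ is announced after round $t$. With probability $1/e$, the player can use $R=\varnothing$ instead and multiply the observed value by $1-c_t$. The field becomes $(1-1/e)v_{f_t-\ell}+v_\ell$, where $\ell$ is modular with weights $(1-c_t)f_t(\{j\})$. Adding (6) for $f_t-\ell$ to (8) for $\ell$ then gives $\kappa=1/e$ with feasible plays only.

## Appendix D: Proof of Lemma 2

**Construction.** Choose a $C^1$ function $\chi:(0,\infty)\to[0,1]$ that vanishes outside $[1,M/\Lambda]$, equals one on $[e^{2/\delta},e^{-2/\delta}M/\Lambda]$, and satisfies $|w\chi'(w)|\le\delta$. A smoothed trapezoid in the variable $\ln w$ has these properties. Put

$$
\Phi(w)=\int_0^w\chi,\qquad\Phi_\infty=\int_0^\infty\chi<M-1.
$$

For $z\ne0$ let $r(z)=h(z)/\ell(z)>1$. The map $w\mapsto rw-\Phi(w)$ has derivative $r-\chi\ge r-1>0$. Thus, for each $U\ge1$, the equation

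$$
r(z)w-\Phi(w)=U\tag{9}
$$

has a unique solution $w=w_U(z)>0$. By the implicit function theorem, this solution is $C^2$ in $z$. Define $y_U(z)=\ell(z)/w_U(z)$ and $y_U(0)=0$.

Let $\mathcal E$ be an event of probability $\Phi_\infty/(M-1)$.

- On $\mathcal E$, draw $W$ with density $\chi/\Phi_\infty$ and set $f=\ell/W$.
- Otherwise, draw $U$ uniformly from $[1,M-\Phi_\infty]$ and set $f=y_U$.

**Property 1.** This is clear on $\mathcal E$, since $W\ge1$. Now fix $U$, and write $y=y_U$, $w=w_U$ and $\chi=\chi(w)$. By (9), $h/y=rw\ge1$. Hence $0\le y\le h$, and $y$ is continuous at the origin.

Away from the origin, multiplying (9) by $y$ gives $h=Uy+y\Phi(w)$. Also $y\,\partial_iw=\partial_i\ell-w\,\partial_iy$, because $\ell=yw$. Differentiating, we find

$$
\partial_ih=(U+\Phi(w)-w\chi)\,\partial_iy+\chi\,\partial_i\ell.\tag{10}
$$

By (9), the coefficient of $\partial_iy$ equals $w(r-\chi)>0$. Since $\partial_ih-\chi\,\partial_i\ell\ge\partial_ig\ge0$, the function $y$ is monotone.

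Differentiating (10) once more, and using that $\ell$ is linear, gives

$$
\partial_i\partial_jg=w(r-\chi)\,\partial_i\partial_jy+y\,\chi'(w)\,\partial_iw\,\partial_jw.
$$

From (9) we have $\partial_iw=-w\,\partial_ir/(r-\chi)$. As $r-\chi\ge r-1=g/\ell$, this implies $|\partial_iw|\le w\,|\partial_i\ln(g/\ell)|$. Consequently,

$$
|y\,\chi'(w)\,\partial_iw\,\partial_jw|\le\ell\,|w\chi'(w)|\,\|\nabla\ln(g/\ell)\|_\infty^2\le\delta\,\ell\,\|\nabla\ln(g/\ell)\|_\infty^2.
$$

Together with (3), this shows that $\partial_i\partial_jy\le0$ for all $i,j$. Integrating over $z+[0,1]p+[0,1]q$ proves the DR inequality for $z\ne0$. The case $z=0$ follows by continuity.

**Property 2.** Fix $z\ne0$ with $r=r(z)\le\Lambda$. The interval $[1/r,M/r]$ contains the support of $\chi$. Hence $w\mapsto rw-\Phi(w)$ maps this interval onto $[1,M-\Phi_\infty]$. The variable $\ell(z)/f(z)$ therefore takes values in $[1/r,M/r]$, where its density is

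$$
\frac{\chi(w)}{M-1}+\frac{r-\chi(w)}{M-1}=\frac r{M-1}.
$$

The two terms come from $\mathcal E$ and from its complement. Thus $h(z)/f(z)=r\,\ell(z)/f(z)$ is uniform on $[1,M]$.

**Property 3.** We have $\mathbb E[f(z)\mathbb 1_{\mathcal E}]=\frac{\ell(z)}{M-1}\int\chi(w)\frac{dw}w$. The integral is at least $\ln M-\ln\Lambda-4/\delta=(1-\eta)\ln M$. ∎

## Appendix E: Proof of Theorem 2

**Parameters.** Take $1-\mu$ slightly smaller than $\min\{1,c/(1-e^{-\tau})\}$, so that $\mu\in(0,1)$ and

$$
(1-\mu)(1-e^{-\tau})<c,\qquad\frac{1-\mu}e>\min\{1/e,\kappa_\tau c\}-\frac\epsilon2.\tag{11}
$$

Let $0<\eta\le\min\{\mu,1/4\}$ be a small constant, to be fixed at the end. Put $\sigma=\tau$ if $\tau<\infty$, and $\sigma=1+\ln(1/\eta)$ otherwise. Set

$$
D=\lceil2\sigma/\eta\rceil,\qquad\lambda=e^{-\tau-3\eta},\qquad\mathcal D=[0,1]\times[0,D-1].
$$

We write $s=a+b$ for $(a,b)\in\mathcal D$.

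**Lemma 3.** *There are a $C^2$ function $h_0$ on $\mathcal D$ and a nondecreasing function $\varphi$ with $\varphi(1)\le1-1/e$ such that:*

1. *$h_0(0,0)=0$ and $h_0(1,0)\ge1-2\eta$;*
2. *$\lambda\le\partial_ah_0\le1$, $0\le\partial_bh_0\le1$, and all second partial derivatives of $h_0$ are nonpositive;*
3. *if $s\le\tau$, then $h_0(a,b)=\varphi(s)$ unless both $a>\eta$ and $s\le\sigma$.*

*Proof.* For $\theta>0$, let $m_\theta$ be a concave nondecreasing $C^2$ function on $[0,\infty)$ that is the identity on $[0,\theta]$ and constant on $[\theta+\eta,\infty)$. Then $0\le m_\theta'\le1$ and $m_\theta\le\theta+\eta$. Define

$$
P(a)=1-\int_0^ae^{-m_\eta(u)}\,du.
$$

On $[0,1]$, the function $P$ is nonnegative and convex, with $e^{-2\eta}\le-P'\le1$. It equals $e^{-a}$ for $a\le\eta$, and $P(1)\le2\eta$.

Suppose first that $\tau<\infty$. Let $Q(b)=e^{-m_\tau(b)}$, $h_0=1-P(a)Q(b)$ and $\varphi(s)=1-e^{-s}$. The function $Q$ is convex, with $-1\le Q'\le0$ and $e^{-\tau-\eta}\le Q\le1$. The first partial derivatives of $h_0$ are $-P'Q$ and $-PQ'$. The second ones are $-P''Q$, $-P'Q'$ and $-PQ''$. This proves claims 1 and 2. Claim 3 holds because $P(a)Q(b)=e^{-s}$ when $a\le\eta$ and $b\le\tau$.

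If $\tau=\infty$, then $\lambda=0$. Let $h_0=m_{1-2\eta}(1-P(a)e^{-b})$ and $\varphi(s)=m_{1-2\eta}(1-e^{-s})$. Claims 1 and 2 follow from the same calculation and the chain rule. The two functions agree when $a\le\eta$. They also agree when $s>\sigma$, since then $b>\ln(1/\eta)$ and both arguments of $m_{1-2\eta}$ exceed $1-\eta$. ∎

**The random reward.** Define

$$
\ell=\mu s+(1-\mu)\lambda a,\qquad g=(1-\mu)(h_0-\lambda a)+\eta s\ln(eD/s),\qquad h=g+\ell,
$$

with $g(0,0)=0$. For $0<s\le D$, Lemma 3 gives

$$
g\ge\eta s\ln(eD/s),\qquad0\le\partial_ig\le\ln(eD/s),\qquad\partial_i\partial_jg\le-\eta/s.
$$

We also have $\eta s\le\ell\le s$ and $0<\partial_i\ell\le1$. Thus both $\partial_ig/g$ and $\partial_i\ell/\ell$ lie in $[0,1/(\eta s)]$, and

$$
\ell\,\|\nabla\ln(g/\ell)\|_\infty^2\le\frac1{\eta^2s}.
$$

Hence (3) holds with $\delta=\eta^3$.

Moreover, $h\le s+\eta s\ln(eD/s)\le2D$. For $s\ge1/k$, this gives $h/\ell\le\Lambda\triangleq1/\eta+\ln(ed)$. Let $\tilde f$ be the random function of Lemma 2 for these values of $\delta$, $\Lambda$ and $\eta$.

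For a $k$-set $A$, define

$$
z_A(S)=\Big(\frac{|S\cap A|}k,\frac{|S\setminus A|}k\Big),\qquad h_A(S)=h(z_A(S)),\qquad f(S)=\frac{\tilde f(z_A(S))}{2D}.
$$

By Lemma 2, $f$ satisfies Assumption 1 and is modular on $\mathcal E$. For every set $S$, including the empty set,

$$
f(S)\text{ has the law of }\frac{h_A(S)}{2DW},\qquad W\text{ uniform on }[1,M].\tag{12}
$$

Let $\zeta=\frac{\ln M}{2D(M-1)}$. Then $\mathbb Ef(S)=\zeta h_A(S)$, so $\nu=\zeta h(1,0)$. Property 3 of Lemma 2 gives

$$
\frac{\mathbb E[f(A)\mathbb 1\{f\text{ is not modular}\}]}\nu\le1-(1-\eta)\frac{\ell(1,0)}{h(1,0)}.\tag{13}
$$

**The player does not find $A$.** The function $f_t$ is independent of the past and of $X_t$, and it is evaluated only once. By (12), we may therefore generate the observations as $h_A(X_t)/(2DW_t)$ with independent uniform $W_t$. This changes neither the law of the plays nor the expected reward.

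Let $A$ be uniformly random, and define the nondecreasing function

$$
\bar h(s)=\mu s+(1-\mu)\varphi(s)+\eta s\ln(eD/s),\qquad 0\le s\le D.
$$

Consider a reference run that uses the same $W_t$ and the same internal randomness, but receives $\bar h(|X_t|/k)/(2DW_t)$. Its plays are independent of $A$.

For a fixed set $S$ with $|S|\le\sigma k$, the variable $|S\cap A|/k$ has mean at most $\sigma/D\le\eta/2$. Hoeffding's (1963) inequality for sampling without replacement gives

$$
\Pr[|S\cap A|>\eta k]\le e^{-\eta^2k/2}.
$$

Suppose that $T\le e^{\eta^2k/4}$. By claim 3 of Lemma 3 and a union bound, with probability at least $1-e^{-\eta^2k/4}$ every reference play satisfies $h_A(X_t)=\bar h(|X_t|/k)$. On this event the two runs coincide, by induction on $t$, and every feasible play has $h_A(X_t)\le\bar h(1)$.

Averaging over $A$, we find a fixed $A$ for which

$$
\frac{\mathbb E[\text{reward}]}{\nu T}\le\frac{\bar h(1)+2De^{-\eta^2k/4}}{h(1,0)}.\tag{14}
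$$

**Choice of constants.** As $\eta\to0$, we have $\eta\ln(eD)\to0$. It follows that

$$
h(1,0)\to1,\qquad\ell(1,0)\to\mu+(1-\mu)e^{-\tau},\qquad\limsup\bar h(1)\le1-\frac{1-\mu}e.
$$

By (11), we can fix $\eta$ so that the right side of (13) is at most $c$ and, for all large $k$, the right side of (14) is at most $1-\min\{1/e,\kappa_\tau c\}+\epsilon$.

With $\eta$ fixed, $M=O((\ln k)^{1/\eta})$. Hence $\nu\ge(\ln k)^{-C}$ for all $k\ge C$, once $C\ge4/\eta^2$ is large enough. ∎

## Appendix F: Proof of Theorem 3

Fix $x$, a base $O$ and a round $t$. Let $g=g_{f_t}$, let $F$ be its multilinear extension, and put $F_O(y)=\mathbb Eg(O\cup\mathrm{RandRound}(y))$. The field of $g$ is

$$
v_g(x)=\int_0^1e^{s-1}\nabla F(sx)\,ds+\frac ue,
$$

where $u_j=\mathbb Eg(j|(V\cup L_\tau)-j)$ for heavy $j$, and $u_j=\frac1\tau\int_0^\tau\partial_jF(sx^L)\,ds$ for light $j$.

**First branch.** Submodularity gives $\langle\nabla F(sx),\mathbf 1_O\rangle\ge F_O(sx)-F(sx)$. Concavity gives $F_O(sx)\ge g(O)+s(F_O(x)-g(O))$. Since $\langle\nabla F(sx),x\rangle=\frac{\mathrm d}{\mathrm ds}F(sx)$, integration yields

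$$
\int_0^1e^{s-1}\langle\nabla F(sx),\mathbf 1_O-x\rangle\,ds\ge\Big(1-\frac1e\Big)g(O)+\frac{F_O(x)-g(O)}e-F(x).\tag{15}
$$

**Second branch, light elements.** By monotonicity and the concavity of $s\mapsto F_O(sx^L)$,

$$
\sum_{j\notin V}x_ju_j=\frac{F(\tau x^L)}\tau\le\frac{F_O(\tau x^L)}\tau\le F_O(x^L)-g(O)+\frac{g(O)}\tau.\tag{16}
$$

Each light $j$ satisfies $u_j\ge\partial_jF(\tau x^L)\ge\mathbb Eg(j|L_\tau)$. Hence

$$
\sum_{j\in O\setminus V}u_j\ge\mathbb Eg(O\setminus V\mid L_\tau).\tag{17}
$$

If $\tau=\infty$, there are no light elements, and both sides of (16) and (17) are zero.

**Second branch, heavy elements.** Let $H$ contain each $j\in V\setminus O$ independently with probability $x_j$. Take $H$ independent of the light samples, and couple $L_1\subseteq L_\tau$. Then

$$
\begin{aligned}
\sum_{j\in H}g(j|(V\cup L_\tau)-j)&\le g\big(H\mid(O\cap V)\cup L_\tau\big)\\
&\le g\big(O\setminus V\mid(O\cap V)\cup L_\tau\big)+g(H\mid O\cup L_\tau)\\
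&\le g(O\setminus V\mid L_\tau)+g(H\mid O\cup L_1).
\end{aligned}
$$

The first and third lines use submodularity, and the second uses monotonicity. Taking expectations gives

$$
\sum_{j\in V\setminus O}x_ju_j\le\mathbb Eg(O\setminus V\mid L_\tau)+F_O(x)-F_O(x^L).\tag{18}
$$

**Combining the bounds.** Each $j\in V\cap O$ contributes $(x_j-1)u_j\le0$ to $\langle u,x-\mathbf 1_O\rangle$. Thus (16), (17) and (18) imply

$$
\langle u,x-\mathbf 1_O\rangle\le F_O(x)-g(O)+g(O)/\tau.
$$

Together with (15), this gives

$$
\langle v_g(x),\mathbf 1_O-x\rangle\ge\Big(1-\frac{1+1/\tau}e\Big)g(O)-F(x).
$$

For $\ell=\ell_{f_t}$, we have $\langle v_\ell(x),\mathbf 1_O-x\rangle=\ell(O)-\sum_jx_j\ell(\{j\})$. Lossless rounding gives $\mathbb Ef_t(B)\ge F(x)+\sum_jx_j\ell(\{j\})$. Hence (2) holds with $\theta=1$ and $b_t=f_t(O)-\frac{1+1/\tau}eg(O)$. Lemma 1 and (1) complete the proof. ∎

## Appendix G: Proof of Corollary 1

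The regret $\mathcal R_T^\kappa$ is nonincreasing in $\kappa$. The positive claims therefore follow from Theorem 1 and from Theorem 3 with $\tau=\infty$.

For the negative claims, let $\kappa<\kappa_\tau$. Apply Theorem 2 with $c=1-e^{-\tau}$ and $\epsilon=(\kappa_\tau-\kappa)c/2$, noting that $\kappa_\tau c=1/e$. Modular functions have curvature zero, and all others have curvature at most one. Hence

$$
\mathbb E\sum_t(1-\kappa c_t)f_t(A)\ge(1-\kappa c)\nu T.
$$

The expected reward is at most $(1-\kappa_\tau c+\epsilon)\nu T$. Thus some fixed realization of $f_1,\dots,f_T$ satisfies

$$
\mathbb E[\mathcal R_T^\kappa]\ge\epsilon\nu T\ge\epsilon T(\ln k)^{-C}.
$$

With $d=Dk$ and $T=\lfloor e^{k/C}\rfloor$, this exceeds any bound of the form $C'd^{C'}T^{1-\beta}$ once $k$ is large. The cases $\tau=1$ and $\tau=\infty$ give the claims for BSM and RBSM. ∎
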